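# SKOPOS: The More Nearby Queries Agree, the Fewer Logits Attention Needs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sampling keys at fixed positions estimates attention well when the far field is diffuse, but it misses heavy distant keys. We replace diffuseness by a much weaker property: at every scale, the queries in one image cell roughly agree on which cells they attend to. One number, the **disagreement** $\omega\in[1,\sqrt N]$, measures this for any attention head on $N$ tokens. We introduce SKOPOS, a training-free sampler that estimates the softmax numerator and denominator without bias. With $O(N\omega^2\varepsilon^{-3}\log^3N)$ logit evaluations, its expected error, averaged over queries, is at most $\varepsilon$ times the diameter of the values. This holds for any head dimension and logits of any size. Up to a small discarded mass, the disagreement is low for diffuse far fields with a few heavy patches, for attention close in row-wise $\ell_1$ to a low-rank or hierarchical matrix, and for arbitrarily sharp attention maps that move slowly with the query. The sampler is given none of these structures. At fixed accuracy, among algorithms that access queries and keys only through logits, $N\omega^2$ is worst-case optimal up to logarithms. In the same model, bounded disagreement costs $\Theta(N^{1+1/r})$ logits in a constant number $r$ of rounds. Sampling at fixed positions is the case $r=1$.

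> **What SKOPOS offers**
>
> - **Near-linear attention without diffuseness.** Every head with polylogarithmic disagreement is computed to fixed mean error in near-linear time.
> - **One sampler for many structures.** If a low-rank or hierarchical matrix approximates the attention matrix in row-wise $\ell_1$, sampling matches that error up to a constant factor and an additive $\varepsilon$, without finding the matrix.
> - **Matching lower bounds.** For logit access at fixed accuracy, the exponents of both the disagreement and the round trade-off are optimal.

## 1 Introduction

Global self-attention on $N$ patches evaluates $N^2$ logits. MEROS, by Yu et al. [1], shows that a pretrained vision transformer can skip most of them. It computes each query's tile exactly and reads the remaining keys, the far field, through a weighted sample whose positions are fixed before inference. Its error bound is small when the far mass spreads over many cells.

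This assumption excludes much of what attention can do. One artifact patch can draw mass from every query, and Yu et al. name such patches as the hard case for their bound. A head can also match each patch to a single distant counterpart, or follow a thin line that moves with the query. Each pattern has its own fast method, but one must first know which pattern is present. We ask how far one unbiased sampler can go if it may look at some logits before choosing others.

The answer depends on agreement between queries. Two neighbors may attend to different keys and still attend to the same coarse region. This suffices, provided that the region shrinks as the neighbors get closer. ***A head is cheap to sample when the queries of each cell agree at the resolution of that cell.***

Our sampler is named SKOPOS after the Greek word for a scout. It descends the quadtree of the image, carrying a short weighted list of key cells. At each node, a few random queries inspect the listed cells. The list is resampled according to what they find, and both queries and keys are then split. Large cells are expensive to inspect but serve many queries, so every level has the same budget. Each tile ends with a weighted sample of keys, which it reads in one dense pass.

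Two points make the analysis work. The scouts never need their true softmax normalizers. Moreover, resampling preserves the disagreement in expectation, so the errors of the levels add and do not multiply. We make three contributions.

- We define the disagreement and prove an error law for SKOPOS that holds for every head (Theorem 1). A wrapper removes the need to know the disagreement (Corollary 3).
- We bound the disagreement for heavy patches, low-rank and hierarchical matrices, convolutions and slowly moving attention maps (Proposition 1). For a diffuse far field with a bounded number of heavy patches, the cost at fixed accuracy is linear in $N$.
- We prove matching lower bounds at fixed accuracy for algorithms with logit access (Theorems 2 and 3).

## 2 Related Work

**Attention with guarantees.** Almost linear time is possible for small entries in logarithmic dimension [2], whereas general attention is hard under the strong exponential time hypothesis [2, 3]. KDEformer [4] and HyperAttention [5] combine sampling with hashing. The near-linear bound of [5] needs small column norms, which a heavy patch violates. Coreset bounds depend on the norms [6] or similarities [7] of queries and keys. Zharkov et al. [8] handle arbitrary logits, given an oracle for inner product search. Our guarantee uses no norm bound and no search oracle, but controls the mean error over queries.

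**Structured attention.** Many methods replace attention by a low-rank matrix [9, 10], a linear recurrence [11] or a hierarchical matrix [12, 13]. We use such matrices only as witnesses that the original head is easy to sample.

**Coarse-to-fine search.** QuadTree Attention [14] refines the best-scoring pooled blocks, and MInference [15] uses a few queries to choose a sparse pattern. PatchMatch [16] propagates matches between neighbors. These methods select keys, whereas SKOPOS keeps every key in expectation.

**Ideas we build on.** Sampled rows guide column sampling in matrix approximation [17] and in rendering [18, 19], where samples are also shared between neighboring pixels [20]. The sum of maxima in our definition is the Shtarkov sum [21], or total sensitivity, and its bound by the rank is classical [22]. Lemma 2 is an exchangeability argument of the kind used in [23]. Treating repeated resampling as a martingale comes from particle filters [24]. The one-level case of SKOPOS is close to these works. To our knowledge, the scale-matched quantity, its error law and its optimality are new.

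## 3 Method

Section 3.1 defines the disagreement, and Section 3.2 bounds it for structured heads. Section 3.3 gives the sampler and its error, and Section 3.4 derives its cost. Short derivations convey the ideas. Complete proofs are in Appendix B.

### 3.1 Where Nearby Queries Agree

Let $N$ be a power of four. A head has arbitrary logits $s_{ij}$, weights $p_{ij}=e^{s_{ij}}/\sum_{j'}e^{s_{ij'}}$ and outputs $\mathbf o_i=\sum_jp_{ij}\mathbf v_j$. The values have Euclidean diameter at most $D$. We measure
$$\mathrm{Err}=\frac1N\sum_i\|\hat{\mathbf o}_i-\mathbf o_i\|.$$
Query $i$ may have a near field $\mathcal L_i$, fixed in advance and computed exactly. It may be empty, and our logit counts exclude it. The far weights are $f_{ij}=p_{ij}\,\mathbb I[j\notin\mathcal L_i]$.

A *cell* is an aligned square of $1,4,16,\dots,N$ patches. For a sequence, it is an aligned interval of such a length. Fix a *tile size* $b\le N$, also a power of four. We pair a query cell $R$ with the key cells $S$ of size $|R|/b$. For a non-negative matrix $g$, write $g_i(S)=\sum_{j\in S}g_{ij}$ and
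$$\Omega_b(g)=\max_{n\in\{b,4b,\dots,N\}}\ \frac nN\sum_{|R|=n}\ \sum_{|S|=n/b}\ \max_{i\in R}g_i(S).\tag{1}$$
The inner sum is the mass needed to cover all coarse attention maps of $R$ at once. It is averaged over the query cells of one size.

For $\omega\ge1$, a head has **disagreement at most $\omega$ with slack $\eta$** if some matrix $0\le g\le f$ satisfies
$$\Omega_b(g)\le\omega,\qquad\frac1N\sum_{i,j}(f_{ij}-g_{ij})\le\eta.\tag{2}$$
Unless stated otherwise, $b=1$ and $\eta=0$.

The inner sum in (1) is at most $\min(n,Nb/n)$, so every head has disagreement at most $\sqrt{Nb}$. The identity matrix has disagreement 1, although it is neither diffuse nor of low rank.

### 3.2 Structured Attention Has Low Disagreement

Call a real matrix $H$ *$(k,c)$-hierarchical* if the rows of every query cell $R$ have rank at most $k$ after deleting at most $c$ key cells of size $|R|$. The deleted cells may lie anywhere and depend on the input.

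A matrix of rank $k$ is $(k,0)$-hierarchical, which covers $k$ centroids, landmarks or kernel features. A bidirectional linear recurrence with state size $k$ is $(2k,1)$-hierarchical if cells are contiguous in its scan order. A matrix whose blocks between distinct sibling cells have rank $k$ is $(3k\log_4N,1)$-hierarchical.

**Proposition 1 (Sources of agreement).**

*(i) Heavy patches. If $f_{ij}\le\kappa/N$ outside a set of $k$ columns, with $\kappa\ge1$, the disagreement is at most $\kappa+k$ for every $b$.*

*(ii) Summaries. If a $(k,c)$-hierarchical matrix $H$, with $k\ge1$, satisfies $\frac1N\sum_{i,j}|p_{ij}-H_{ij}|\le\eta$, the disagreement is at most $2k+cb$ with slack $\eta$, for every $b$.*

*(iii) Convolutions. On an image, if $f_{ij}\le\psi(j-i)$ for a non-negative kernel $\psi$ of total mass $\kappa\ge1$, the disagreement is at most $4\kappa$.*

*(iv) Moving maps. On an image, let $W_1$ be the earth mover's distance for the maximum norm, measured in patches. Let $\Lambda=\frac1N\sum W_1(p_i,p_{i'})$, summed over pairs of horizontally or vertically adjacent queries. For every $\eta>0$, the disagreement is at most $\bigl(3+\Lambda(1+\log_4N)/\eta\bigr)^2$ with slack $\eta$.*

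*(v) Mixtures. If $f\le f'+f''$ and both summands satisfy (2) at the same $b$, their disagreements and slacks add.*

*Derivation.* The rows of a rank-$k$ matrix are covered by the absolute values of $k$ of them. A map that moves by a few cells is covered by a few shifted copies of itself.

Part (iv) places no limit on sharpness. It also allows arbitrary jumps across object boundaries of total length $O(\sqrt N)$, since these add only $O(1)$ to $\Lambda$.

### 3.3 Unbiased Estimation by Descent

SKOPOS has $t$ scouts per node, a list size $m$ and a branching factor $a\ge4$ that is a power of four. It has $L$ levels, where $N=b\,a^{L-1}$.

**Algorithm 1. SKOPOS for one head.** Start with $R$ equal to all queries. The list $\mathcal C$ holds all $b$ key cells of size $N/b$, each with weight $w_S=1$.

1. **Scout.** Draw $t$ queries from $R$, independently and uniformly. For each scout $u$ and each $S\in\mathcal C$, compute $y_u(S)=w_S\sum_{j\in S\setminus\mathcal L_u}e^{s_{uj}}$.
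2. **Score.** With $0/0=0$, set
$$\nu_S=\frac1{|\mathcal C|}+\sum_{\text{scouts }u}\frac{y_u(S)}{\sum_{S'\in\mathcal C}y_u(S')},\qquad\pi_S=\frac{\nu_S}{\sum_{S'}\nu_{S'}}.$$
3. **Resample.** Draw $m$ cells independently from $\pi$. If $S$ is drawn $n_S$ times, multiply $w_S$ by $n_S/(m\pi_S)$. Remove the cells of weight zero.
4. **Descend.** If $|R|>b$, split each listed cell into $a$ subcells that inherit its weight. Recurse on each of the $a$ subcells of $R$ with a copy of this list.
5. **Attend.** If $|R|=b$, the listed cells are single keys. Each $i\in R$ takes one softmax over $\mathcal L_i$ and the listed keys outside $\mathcal L_i$, with $\log w_j$ added to the logits of the latter. If all these logits are masked, it returns $\mathbf v_1$.

**Lemma 1 (Unbiased weights).** *For every head, every key has expected weight 1 at every node. Hence the softmax numerator and denominator of each query are unbiased. Every run evaluates at most*
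$$N\Bigl(t+m+(L-1)\frac{a\,t\,m}{b}\Bigr)\tag{3}$$
*logits.*

*Derivation.* Every listed cell has $\pi_S>0$, so resampling keeps its mean weight. Each step down multiplies the number of query cells by $a$ and divides the size of the key cells by $a$.

**Lemma 2 (Scouts cover their cell).** *Let $h_u(S)\ge0$ for $u\in R$, and let $i,u_1,\dots,u_t$ be independent and uniform on $R$. Then*
$$\mathbb E\sum_S\frac{h_i(S)^2}{h_i(S)+\sum_{l}h_{u_l}(S)}\le\frac1{t+1}\sum_S\max_{u\in R}h_u(S).$$

*Derivation.* A random query is exchangeable with the scouts, so it expects at most a $1/(t+1)$ share of their joint mass in any cell.

**Theorem 1 (Error law).** *If a head has disagreement at most $\omega$ with slack $\eta$ at tile size $b$, then Algorithm 1 satisfies*
$$\mathbb E[\mathrm{Err}]\le D\left(5\eta+\frac{6L\omega}{t}+9\sqrt{\frac{L\omega}{m}}\right).\tag{4}$$

*Derivation.* At each level, we split a query's mass into a part that the scouts cover and a part that they miss. Lemma 2 bounds both the missed mass and the variance of the covered part by a weighted version of (1). This version is linear in the weights, so Lemma 1 bounds its mean by $\omega$. Missed masses add over levels, and so do variances. The slack is paid only once, because it is also estimated without bias.

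### 3.4 SKOPOS for Near-Linear Attention

**Corollary 1 (Cost follows disagreement).** *In Theorem 1, let $0<\varepsilon\le1$, $a=4$, $t=\lceil12L\omega/\varepsilon\rceil$ and $m=\lceil324L\omega/\varepsilon^2\rceil$. Then $\mathbb E[\mathrm{Err}]\le(5\eta+\varepsilon)D$, and the number of logits is at most an absolute constant times*
$$N\left(\frac{L\,\omega}{\varepsilon^2}+\frac{(L-1)L^2\omega^2}{b\,\varepsilon^3}\right),\qquad L=1+\log_4\frac Nb.\tag{5}$$

For $b=1$, this is $O(N\omega^2\varepsilon^{-3}\log^3N)$. For $b=N$, it is $O(N\omega/\varepsilon^2)$. By Proposition 1(i), a diffuse far field with $k$ heavy patches at unknown positions therefore costs $O((\kappa+k)/\varepsilon^2)$ logits per query, at every resolution.

**Corollary 2 (What can be summarized can be sampled).** *Suppose that some $(k,c)$-hierarchical matrix $H$ satisfies $\frac1N\sum_{i,j}|p_{ij}-H_{ij}|\le\eta$. Given only $k$, $c$ and $\varepsilon$, SKOPOS attains $\mathbb E[\mathrm{Err}]\le(5\eta+\varepsilon)D$. It uses $O(Nk/\varepsilon^2)$ logits if $c=0$, and $O(Nck\,\varepsilon^{-3}\log^3N)$ logits if $1\le c\le k$.*

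The matrix $H$ may have negative entries. It may come from training, or from unlimited computation on this particular input.

**Corollary 3 (No assumption on the head).** *There is an algorithm that, given only $D$ and $\varepsilon,\gamma\in(0,\frac12)$, has both of the following properties with probability at least $1-\gamma$ on every head.*

- *Its outputs satisfy $\mathrm{Err}\le\varepsilon D$.*
- *Up to a factor polylogarithmic in $N/\gamma$, its logit count is at most the minimum of (5) over $b$, where $\omega$ is the disagreement at tile size $b$ with slack $\varepsilon/80$.*

*Derivation.* A few exact rows estimate the mean error. We double the budget until this check passes.

## 4 Lower Bounds

An algorithm has *logit access* if it knows the values and learns about queries and keys only by asking for logits. It may be randomized, adaptive and biased, and it may compute anything from the answers. SKOPOS is of this kind. In this section the logits are unrestricted, the near fields are empty and $D=1$.

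### 4.1 The Dependence on Disagreement

**Theorem 2 (The square is necessary).** *Let $4\le\omega\le\sqrt{Nb}$. If an algorithm with logit access always evaluates at most $N(\omega+\omega^2/b)/128$ logits, then $\mathbb E[\mathrm{Err}]\ge1/6$ on some head with disagreement at most $\omega$ at tile size $b$.*

*Derivation.* Let each query attend to one random key in its own group of $G$ tokens. Finding it takes order $G$ probes, while the disagreement is at most $\max(b,\sqrt{Gb})$.

At fixed accuracy below $1/6$, this matches (5) up to a factor $O(L^3)$. The match covers the whole range from linear to quadratic cost.

### 4.2 The Price of Fixing the Sample

An algorithm works in *$r$ rounds* if it asks for $r$ batches of logits, each chosen from the answers to earlier batches. Every scheme with positions fixed before inference works in one round.

**Theorem 3 (Rounds against logits).** *Let $N=a^r$, with $a\ge4$ a power of four.*

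*(i) For disagreement at most $\omega$ with slack $\eta$, SKOPOS attains $\mathbb E[\mathrm{Err}]\le5\eta+\varepsilon$ in $r$ rounds with $O(r^3\omega^2\varepsilon^{-3}N^{1+1/r})$ logits.*

*(ii) If an algorithm with logit access works in $r$ rounds and always evaluates at most $N^{1+1/r}/(16r)$ logits, then $\mathbb E[\mathrm{Err}]\ge1/4$ on some head with disagreement 1.*

*Derivation.* For (ii), let each query cell map to a random subcell of its parent's image. With far fewer than $Na$ probes, one round cannot narrow the search by more than a factor $a$ for most queries.

At bounded disagreement and fixed accuracy, a fixed sample thus needs order $N^2$ logits in the worst case. One preliminary look lowers this to $N^{3/2}$, and a second to $N^{4/3}$.

## 5 SKOPOS in Practice

**Deployment.** The sampler changes no weights and keeps every token. The scouts of a node all read the same cells, and the queries of a tile all read the same far keys, so both steps are dense matrix products. The last step is the dense pass of [1], with an offset $\log w_j$ that now depends on the key.

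**Speed.** If a logit and a value update each cost $O(d)$ arithmetic operations, the far field costs $O(d)$ times (3), using alias tables for the draws. This paper contains no experiments. We have not measured the disagreement of pretrained models or the speed of a GPU kernel.

**Accuracy.** The guarantees concern one head and the mean over its queries. Some averaging is unavoidable with logit access: a uniform head with one planted dominant entry has disagreement at most 2, yet locating that entry takes order $N^2$ probes. We do not claim that the power $\varepsilon^{-3}$ is optimal. The lower bounds do not cover algorithms that inspect the query and key vectors or exploit a small head dimension.

## 6 Conclusion

Unbiased sampling can approximate attention far beyond diffuse far fields. It is enough that nearby queries agree at their own scale. For logit access and fixed mean error, heads of disagreement $\omega$ have worst-case cost $N\omega^2$ up to logarithms. One coarse-to-fine sampler attains this cost and covers heavy patches, low-rank and hierarchical structure, convolutions and slowly moving matches.

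# Appendix

## A Notation and Setting

Logits may equal $-\infty$, provided that each row has a finite logit. At any node, a key has the weight of the listed cell containing it, or weight zero if there is none. In the upper bounds, the head is fixed and expectations are over the sampler. We assume $D>0$ and keep the convention $0/0=0$.

We use three standard facts.

- **Doob's inequality.** A Euclidean martingale with $M_0=0$ satisfies $\mathbb E\max_{k\le L}\|M_k\|^2\le4\sum_{\ell\le L}\mathbb E\|M_\ell-M_{\ell-1}\|^2$.
- **Optional stopping.** A martingale keeps its mean at a bounded stopping time.
- **Chernoff bounds.** Let $\bar Y$ average $n$ independent variables in $[0,1]$ with mean $\mu$. Then $\Pr[\bar Y\le\mu/2]\le e^{-n\mu/8}$, and $\Pr[\bar Y\ge2\mu']\le e^{-n\mu'/3}$ for every $\mu'\ge\mu$.

## B Proofs

### B.1 Proof of Proposition 1

*(i)* Take $g=f$. For every $R$, we have $\sum_S\max_{i\in R}f_i(S)\le\sum_j\max_if_{ij}\le\kappa+k$.

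*(ii)* Retain the rows with $\|H_i\|_1\le2$. Set $g_{ij}=\min(f_{ij},|H_{ij}|)$ on these rows and $g_{ij}=0$ on the others. A retained row loses at most $\|p_i-H_i\|_1$. Any other row loses at most 1, while $\|p_i-H_i\|_1>1$. The slack is thus at most $\eta$.

Fix $R$. Its deleted cells consist of at most $cb$ key cells of size $|R|/b$, and each adds at most 1 to the inner sum of (1). On the remaining columns, the retained rows of $R$ span a space of dimension $k'\le k$. Choose $k'$ of these rows that span the largest volume. By Cramer's rule, every retained row of $R$ is a combination of them with coefficients in $[-1,1]$. Summing over the remaining columns gives
$$\sum_j\max_{i\in R}g_{ij}\le\sum_{\text{chosen }u}\|H_u\|_1\le2k.$$

*(iii)* Take $g=f$, and let $R$ have side $s$. For $i\in R$, the mass $f_i(S)$ is at most the mass of $\psi$ on the difference set $S-R$. These sets are squares of side $2s-1$, shifted from one another by multiples of $s$. Every offset lies in at most four of them, so the sum over $S$ is at most $4\kappa$.

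*(iv)* If $\Lambda=0$, all rows $p_i$ coincide and the claim is immediate. Otherwise let $L=1+\log_4N$ and $K=\lceil L\Lambda/(2\eta)\rceil$.

Fix a cell $R$ of side $s$. Join two independent uniform queries of $R$ by a horizontal path followed by a vertical path. A given grid edge is used with probability at most $1/(2s)$. By the triangle inequality, some $i_R\in R$ therefore satisfies
$$\frac1{s^2}\sum_{i\in R}W_1(p_i,p_{i_R})\le\frac1{2s}\sum_{\{i,i'\}\subset R\text{ adjacent}}W_1(p_i,p_{i'}).$$
Averaged over the $N/s^2$ cells of this side, the right side is at most $s\Lambda/2$.

Take an optimal transport from $p_{i_R}$ to $p_i$. Let $g_i^{(s)}\le p_i$ be the mass that arrives from distance at most $Ks$. By Markov's inequality, the average removed mass is at most $\Lambda/(2K)\le\eta/L$. Also, $g_i^{(s)}(S)$ is at most the mass of $p_{i_R}$ within distance $Ks$ of $S$. A key is that close to at most $(2K+1)^2$ cells of side $s$, so
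$$\sum_S\max_{i\in R}g_i^{(s)}(S)\le(2K+1)^2\le(3+L\Lambda/\eta)^2.$$
The entrywise minimum of $f$ and the $L$ matrices $g^{(s)}$ satisfies (2).

*(v)* Given witnesses $g'$ and $g''$, take $g=\min(f,g'+g'')$. The function $\Omega_b$ is monotone and subadditive, and $f-g\le(f'-g')+(f''-g'')$. ∎

### B.2 Proof of Lemma 1

Given the incoming list and the scouts, $\mathbb E[n_S]=m\pi_S>0$ for every listed cell. Resampling thus preserves the conditional mean of each weight, and splitting changes no key's weight. Along every path from the root, the weight of a key is a non-negative martingale that starts at 1. The numerator and denominator in step 5 are affine in these weights, so they are unbiased.

The root evaluates at most $tN$ logits. Any other node $R$ receives at most $am$ cells of size $|R|/b$, so it evaluates at most $t\,am|R|/b$ logits. Its level has $N/|R|$ nodes. Step 5 evaluates at most $Nm$ far logits in total. Adding these gives (3). ∎

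### B.3 Proof of Lemma 2

Fix $S$. Divide each of the $t+1$ numbers $h_i(S),h_{u_1}(S),\dots,h_{u_t}(S)$ by their sum. The resulting shares are identically distributed and sum to at most 1, so each has mean at most $1/(t+1)$. Bound the remaining factor $h_i(S)$ by $\max_uh_u(S)$, and sum over $S$. ∎

### B.4 Proof of Theorem 1

Fix $g$ as in (2). Let $i$ be a uniform query, independent of the sampler, so that $\mathbb E[\mathrm{Err}]=\mathbb E\|\hat{\mathbf o}_i-\mathbf o_i\|$. For $0\le\ell\le L$, let $w_j^\ell$ be the weight of key $j$ after $\ell$ resampling steps on the path of $i$. Define
$$X_\ell=\sum_jw_j^\ell f_{ij},\qquad B_\ell=\sum_jw_j^\ell(f_{ij}-g_{ij}).$$
Both are non-negative martingales for the filtration generated by $i$ and the first $\ell$ nodes on its path. They start with $X_0\le1$ and $\mathbb E[B_0]\le\eta$.

For deterministic vectors $x_{ij}$ of norm at most 1, set
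$$\xi_\ell=\mathbb I[X_{\ell-1}\le2]\sum_j\bigl(w_j^\ell-w_j^{\ell-1}\bigr)g_{ij}\,x_{ij},\qquad M_k(x)=\sum_{\ell\le k}\xi_\ell.$$
We bound one increment, then their sum, and finally remove the indicator.

*One level.* Let $R\ni i$ be the node of step $\ell$, with incoming weights $w_S$. For $u\in R$, put
$$X(u)=\sum_Sw_Sf_u(S),\qquad h_u(S)=w_S\,g_u(S)\,\mathbb I[X(u)\le2].$$
In particular, $X(i)=X_{\ell-1}$. A scout $u$ adds $w_Sf_u(S)/X(u)\ge h_u(S)/2$ to $\nu_S$, because its true normalizer cancels in step 2. Hence
$$2\nu_S\ge\sum_{\text{scouts }u}h_u(S),\qquad\sum_S\nu_S\le t+1.\tag{6}$$
Define the missed mass
$$\Delta=\sum_{S\in\mathcal C}\frac{h_i(S)^2}{h_i(S)+2\nu_S}.$$
Given $R$ and its incoming weights, the query $i$ and the scouts are independent and uniform on $R$. By (6) and Lemma 2,
$$\mathbb E[\Delta]\le\frac1{t+1}\,\mathbb E\sum_Sw_S\max_{u\in R}g_u(S)\le\frac{\omega}{t+1}.\tag{7}$$
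For the last step, extend the sum to all key cells of size $|R|/b$, with weight zero off the list. Lemma 1 gives $\mathbb E[w_S\mid R]=1$, and $R$ is uniform among the cells of its size, so (1) applies.

*Splitting the increment.* We can write
$$\xi_\ell=\sum_{S\in\mathcal C}\Bigl(\frac{n_S}{m\pi_S}-1\Bigr)z_S,\qquad z_S=\mathbb I[X(i)\le2]\,w_S\sum_{j\in S}g_{ij}x_{ij},$$
where $\|z_S\|\le h_i(S)$. Let $\lambda_S=h_i(S)/(h_i(S)+2\nu_S)$. Replacing $z_S$ by $\lambda_Sz_S$ and by $(1-\lambda_S)z_S$ splits $\xi_\ell$ into $\xi'_\ell+\xi''_\ell$.

Condition on $i$, the incoming weights and the scouts. Both parts then have mean zero. Since $\mathbb E|n_S/(m\pi_S)-1|\le2$, the first has expected norm at most $2\Delta$. The second is a centered average of $m$ independent draws. By (6), its second moment is at most
$$\frac1m\sum_S\frac{(1-\lambda_S)^2h_i(S)^2}{\pi_S}\le\frac{t+1}{m}\sum_S\frac{4\nu_S\,h_i(S)^2}{(h_i(S)+2\nu_S)^2}\le\frac{2(t+1)}m\,\Delta.$$
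Taking expectations and using (7) gives
$$\mathbb E\|\xi'_\ell\|\le\frac{2\omega}t,\qquad\mathbb E\|\xi''_\ell\|^2\le\frac{2\omega}m.$$

*All levels.* Apply the triangle inequality to the $\xi'_\ell$ and Doob's inequality to the martingale differences $\xi''_\ell$. For every choice of $x$,
$$\mathbb E\max_{k\le L}\|M_k(x)\|\le\alpha:=\frac{2L\omega}{t}+2\sqrt{\frac{2L\omega}m}.\tag{8}$$

*Removing the indicator.* Let $\tau$ be the first $k<L$ with $X_k>2$, and let $\tau=L$ if there is none. The indicators in $\xi_1,\dots,\xi_\tau$ all equal 1. Take the scalars $x_{ij}=1$. On the event $\tau<L$,
$$1<X_\tau-X_0=M_\tau(1)+B_\tau-B_0\le|M_\tau(1)|+B_\tau.$$
Optional stopping gives $\mathbb E[B_\tau]\le\eta$. With (8), we obtain
$$\Pr[\tau<L]\le\alpha+\eta.\tag{9}$$
On the event $\tau=L$, every choice of $x$ satisfies
$$\Bigl\|\sum_j(w_j^L-1)f_{ij}\,x_{ij}\Bigr\|\le\|M_L(x)\|+B_L+B_0,\tag{10}$$
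and the right side has mean at most $\alpha+2\eta$.

*Output error.* As in [1], define
$$\delta=\sum_j(w_j^L-1)f_{ij},\qquad\mathbf U=\sum_j(w_j^L-1)f_{ij}(\mathbf v_j-\mathbf o_i).$$
Since $\sum_jp_{ij}(\mathbf v_j-\mathbf o_i)=0$, step 5 gives $(1+\delta)(\hat{\mathbf o}_i-\mathbf o_i)=\mathbf U$. This remains true when the denominator vanishes. Both outputs lie in the convex hull of the values, so $\|\hat{\mathbf o}_i-\mathbf o_i\|\le D$, and therefore
$$\|\hat{\mathbf o}_i-\mathbf o_i\|\le\|\mathbf U\|+D|\delta|.$$
On $\tau<L$, use the bound $D$ and (9). On $\tau=L$, use (10) with $x_{ij}=1$ and with $x_{ij}=(\mathbf v_j-\mathbf o_i)/D$. This gives
$$\mathbb E[\mathrm{Err}]\le D(\alpha+\eta)+2D(\alpha+2\eta)=D(5\eta+3\alpha).$$
Because $6\sqrt2<9$, the bound (4) follows. ∎

### B.5 Proofs of Corollaries 1 to 3

*Corollary 1.* With the stated $t$ and $m$, each of the last two terms in (4) is at most $\varepsilon/2$. Substituting into (3) gives (5).

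*Corollary 2.* We may assume $1\le k\le N$. If $c=0$, take $b=N$, so that $L=1$ and Proposition 1(ii) allows $\omega=2k$. Otherwise let $b$ be the largest power of four not exceeding $k/c$. Then $\omega=3k$ is allowed and $\omega^2/b\le36ck$. Apply Corollary 1 in both cases.

*Corollary 3.* Go through the budgets $2N,4N,\dots,N^2$. For each budget and each tile size $b$, consider the parameters of Corollary 1 at accuracy $\varepsilon/16$. Take the largest integer $\omega\ge1$ for which (3) fits the budget, if there is one, and make $\lceil\log_2(2/\gamma)\rceil$ independent runs. The whole schedule has $J=O(\log^2N\log(2/\gamma))$ runs, and we may assume $J\ge1$.

After each run, compute the exact outputs of $\lceil12\varepsilon^{-1}\ln(2J/\gamma)\rceil$ fresh uniform queries. Accept the run and stop if their average error is at most $\varepsilon D/2$. If no run is accepted, compute attention exactly.

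All errors lie in $[0,D]$. By the Chernoff bounds and a union bound, with probability at least $1-\gamma/2$, no run with $\mathrm{Err}>\varepsilon D$ is accepted and no run with $\mathrm{Err}\le\varepsilon D/4$ is rejected.

Take the best $b$ and the first budget that accommodates its disagreement, rounded up. This budget is at most a constant times (5). Each corresponding run has
$$\mathbb E[\mathrm{Err}]\le(5\varepsilon/80+\varepsilon/16)D=\varepsilon D/8.$$
By Markov's inequality, one of these runs has error at most $\varepsilon D/4$, except with probability $\gamma/2$. Outside the two failure events, the algorithm thus stops by this budget with an accurate output. If no budget is large enough, then (5) is at least a constant times $N^2$ and pays for the exact computation. Each test costs $O(N\varepsilon^{-1}\log(J/\gamma))$ logits, which is within the stated bound. ∎

### B.6 Proof of Theorem 2

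We give a distribution over heads on which every deterministic algorithm has the stated error. Fixing the coins of a randomized algorithm then proves the theorem.

In every key cell of size four, give two keys the value $+\frac12$ and two the value $-\frac12$. Each query has one *match* with logit 0, and all its other logits are $-\infty$. The matches are independent, and each is uniform on a cell of $G$ candidates.

*Disagreement.* If $\omega<b$, let $G$ be the largest power of four not exceeding $\omega$, and give all queries the same candidates. The disagreement is at most $G\le\omega$.

If $\omega\ge b$, let $G$ be the largest power of four not exceeding $\omega^2/b$. The candidates of a query form the cell of size $G$ that contains it. When $|R|\ge G$, the matches of $R$ lie in $R$, which consists of $b$ key cells. When $|R|<G$, they meet at most $\min(|R|,Gb/|R|)\le\sqrt{Gb}$ key cells. The disagreement is again at most $\omega$.

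In both cases, $4\le G\le N$ and $G\ge(\omega+\omega^2/b)/8$. The algorithm therefore makes at most $NG/16$ probes.

*Error.* At most $N/4$ rows receive more than $G/4$ probes. Once the other matches are fixed, the probes in a row are determined until its match is found. The first $G/4$ of them thus find it with probability at most $1/4$. In expectation, at least $N/2$ rows receive at most $G/4$ probes and reveal no match.

Given all answers, the match of such a row is uniform on its unprobed candidates. Each sign has probability at least $(G/4)/(3G/4)=1/3$. Any estimate then has expected error at least $1/3$, so $\mathbb E[\mathrm{Err}]\ge1/6$. ∎

### B.7 Proof of Theorem 3

*(i)* Run Algorithm 1 with $b=1$, branching factor $a$ and $L=r+1$. Choose $t$ and $m$ by the formulas of Corollary 1. Theorem 1 gives the error and (3) gives the cost. The root has a single key cell, so it needs no logits. Each of the other $r$ levels takes one round. At the last level, each query is its own scout and already evaluates every logit needed in step 5.

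*(ii)* Use the values and the logit convention of Appendix B.6, with the following matches. Give every query cell other than the root an independent uniform *digit* in $\{1,2,3,4\}$. Let $\phi$ map the root to the root. The digit of $R$ selects $\phi(R)$ among the four children of the image of its parent. The match of query $i$ is $\phi(\{i\})$. All matches of $R$ lie in $\phi(R)$, so the disagreement is 1.

Fix a deterministic algorithm with at most $T\le Na/(16r)$ probes. A probe is a *hit* if it finds a match. A *stage-$k$ cell* has size $N/a^k$.

*Revealed information.* After round $k$, for $1\le k\le r-1$, reveal $\phi$ on all stage-$k$ cells. Mark such a cell $R$ if it lies in a marked cell, if one of its rows has had a hit, or if more than $|R|/2$ probes so far lie in $R\times\phi(R)$. Reveal all digits inside the marked cells. The root starts unmarked.

An assignment of digits is consistent with this information exactly when it agrees with the revealed digits and produces no hit so far in any unmarked cell. The digits inside an unmarked cell $R$ therefore have their prior law, conditioned on no hit in $R$. Under the prior, each probe in $R\times\phi(R)$ hits with probability $1/|R|$, and no other probe in these rows can hit. The condition thus has probability at least $1/2$. Consequently, *every event about the digits inside an unmarked cell has at most twice its prior probability.*

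*One round.* Condition on the information revealed before round $k\le r-1$, which determines the probes of that round. Consider any old or new probe whose row lies in an unmarked stage-$(k-1)$ cell $R$ and in its stage-$k$ subcell $R'$. The probe lies in $R'\times\phi(R')$ with probability at most $2/a$. It is a hit with probability at most $2/|R|$.

A cell marked for its probe count has fewer rows than twice that count. A hit marks $|R|/a$ rows. The expected number of newly marked rows is therefore at most $4T/a+2T/a=6T/a$.

*The last round.* Let $Q(i)$ be the query cell of size four containing $i$. Call row $i$ *exposed* if it is marked or if some probe $(i,j)$ has $j\in\phi(Q(i))$. Stage-$(r-1)$ cells have size $a$, so a probe in an unmarked row exposes it with probability at most $8/a$. The expected number of exposed rows is at most
$$\bigl(6(r-1)+8\bigr)\frac Ta\le\frac{8rT}a\le\frac N2.$$

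If a row is unexposed, changing its last digit changes no answer and no mark, and leaves the row unexposed. Its true output is then $\pm\frac12$ with equal probability, while its estimate stays the same. Its expected error is at least $1/2$, so $\mathbb E[\mathrm{Err}]\ge1/4$. ∎
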